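# Realizable Learning Curves of Measurement Classes: Between 1/n and Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**—A finite class of quantum measurements can be learnt with an error that decays exponentially in the number \(n\) of training samples. We ask how fast infinite classes can be learnt. We treat closed classes in a finite dimension \(d\), the 0–1 loss, and a fixed source that some member of the class labels without error. Constants may depend on the source. Classically, no optimal rate lies strictly between \(1/n\) and exponential. We prove that this gap persists if the learner must output a member of the class, and that it disappears if other outputs are allowed. To a semialgebraic class we attach a contact order \(\kappa\in\{1,\dots,d-1,\infty\}\). If \(\kappa=\infty\), the rate is exponential. Otherwise the optimal rate is \(n^{-\lceil\kappa/2\rceil}\), and it becomes \(n^{-\kappa}\) if the training samples may be stored and measured jointly with the test feature. Every value of \(\kappa\) occurs. Without semialgebraicity, every subexponential log-convex rate that is \(O(1/n)\) is optimal for some class on a qutrit.

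## I. INTRODUCTION

Learning curves are among the oldest objects of learning theory. One fixes a source of data, lets the training set grow, and records the probability of error. Which curves are possible? Which property of a concept class selects among them? For classical data labeled without noise, Bousquet et al. [2] gave a complete answer. The optimal rate is exponential, \(1/n\), or arbitrarily slow.

Heidari, Padakandla and Szpankowski [1] formulated a learning problem in which features are quantum states and a concept class is a library of measurements. They proved that finite classes are learnable, with a sample complexity logarithmic in the inverse failure probability. On a fixed source that the class labels perfectly, this gives an exponential learning curve. How far beyond finite classes does this extend? What takes its place when it fails?

We answer these questions for closed classes in finite dimension and realizable sources. Suppose first that the learner outputs a member of the class, as in [1]. Then exponential decay is possible exactly when a countable subclass labels every realizable source. Otherwise the optimal rate is \(1/n\) (Thm. 1).

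Suppose next that, as in [2], the learner may output any predictor. Here the quantum and classical theories differ. Our main result (Thm. 2) concerns semialgebraic classes, those described by finitely many polynomial equations and inequalities. Unless such a class is learnable exponentially fast, its rates are fixed by one integer \(\kappa\in\{1,\dots,d-1\}\).

| The learner | Optimal rate |
|---|---|
| outputs a member of the class | \(n^{-1}\) |
| outputs any measurement | \(n^{-\lceil\kappa/2\rceil}\) |
| stores the training samples until the test | \(n^{-\kappa}\) |

Every value of \(\kappa\) occurs, so quantum storage can double the exponent in a fixed dimension. Some regularity assumption is needed for this classification, since general closed classes on a qutrit have a continuum of optimal rates (Thm. 3). None of the intermediate rates occurs for compatible classes or for sharp classes (Prop. 1).

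We close with related work. Magner and Padakandla [3] and Heidari and Szpankowski [4] bound the sample complexity of measurement classes. Chen et al. [5, App. A] select a near-best observable from a finite list using logarithmically many copies. Das and Magner [6] show that entangled measurements on the training set can save a factor polynomial in \(d\). These bounds are worst-case over the source, and do not determine the curve of a fixed source. For qubit classification, Guţă and Kotłowski [7] obtain an excess risk of order \(1/n\). Sentís et al. [8] show that storing the training set gives no advantage for two unknown pure qubit states. Classically, the dichotomy between \(1/n\) and exponential curves goes back to Schuurmans [9], and the trichotomy of [2] extends to multiclass and partial concepts [10].

Our notion of rate is that of [2]. The enumeration of countable classes follows nonuniform learning [11]. Our storing learner generalizes the symmetric-subspace test of programmable measurement devices [12].

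### A. Preliminaries

Throughout, \(\mathcal H=\mathbb C^d\) with \(d\ge2\), and \(\mathcal Y\) is a finite set of at least two labels. We write \(\|\cdot\|\) for the Euclidean norm of vectors and the Hilbert–Schmidt norm of operators or tuples of operators. A POVM is *sharp* if its elements are projectors. A class is *compatible* if all its operators commute.

The fidelity of positive operators is \(F(A,B)=\|\sqrt A\sqrt B\|_1\). It is multiplicative, does not decrease under measurement, and vanishes only for orthogonal supports. The trace distance of two states is at most \(\sqrt{1-F^2}\) [13, Ch. 3].

A set is *semialgebraic* if it is a finite Boolean combination of real polynomial inequalities. We use three facts from [14, Thm. 2.2.1, Props. 2.9.10 and 8.1.8].

- Projections of semialgebraic sets are semialgebraic.
- Every semialgebraic set is a finite disjoint union of submanifolds, each the image of an open cube \((0,1)^p\) under a smooth semialgebraic diffeomorphism.
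- Smooth semialgebraic functions are real analytic and algebraic.

## II. MODEL FORMULATION AND PROBLEM STATEMENT

In [1], a pair \((x,y)\) is drawn from an unknown distribution \(p_{XY}\), and the feature is encoded in a state \(\tau_x\). We allow arbitrary feature states. Only the operators \(\rho_y=\sum_xp_{XY}(x,y)\tau_x\) affect the problem.

**Defn 1.** A *source* is a tuple \(\rho=(\rho_y)_{y\in\mathcal Y}\) of positive operators of total trace one. We identify it with the training sample \(\sum_y\rho_y\otimes|y\rangle\langle y|\). The *risk* of a POVM \(M\) is
\[
L_\rho(M)=\sum_y\operatorname{tr}\rho_y(I-M_y).
\]
A *class* \(\mathcal C\) is a nonempty closed set of POVMs. A source is *realizable* if \(L_\rho(M)=0\) for some \(M\in\mathcal C\). The realizable sources form a compact set \(\mathcal S(\mathcal C)\). A family of POVMs *covers* \(\mathcal C\) if each realizable source has zero risk under one of its members.

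**Defn 2.** A *measuring learner* performs any joint measurement on \(n\) training samples and outputs a description of a POVM, which is then applied to a fresh feature. It is *proper* if its output always lies in \(\mathcal C\). A *storing learner* predicts by any joint measurement on the \(n\) training samples and the fresh feature. The *learning curve* \(\varepsilon_n(\rho)\) is the probability that the prediction is wrong.

Every measuring learner is a storing learner. In all cases \(\varepsilon_n\) is a polynomial in \(\rho\), and hence continuous.

**Defn 3.** A learner *attains the rate* \(R\) if for every \(\rho\in\mathcal S(\mathcal C)\) there are \(a,b>0\) with \(\varepsilon_n(\rho)\le aR(bn)\) for all \(n\). The rate \(R\) is *optimal* for a kind of learner if

- some learner of that kind attains it, and
- every learner of that kind has a realizable source and \(a,b>0\) with \(\varepsilon_n(\rho)\ge aR(bn)\) for infinitely many \(n\).

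**Ex. 1.** A feature consists of \(k\) electrons. Under label 1 all spins point along an unknown direction \(\psi\). Under label 0 they point the opposite way. Thus the features are \(u=\psi^{\otimes k}\) and \(w=(\psi^\perp)^{\otimes k}\), which lie in the symmetric subspace of dimension \(k+1\). For \(1\le k\le d-1\), embed this subspace in \(\mathcal H\). Let \(\mathcal C_k\) consist of the POVMs
\[
M_1=\tfrac12\big(I+|u\rangle\langle u|-|w\rangle\langle w|\big),\qquad M_0=I-M_1, \tag{1}
\]
as \(\psi\) varies. Any other labels get the zero operator. The class is closed and semialgebraic.

Our problem is to find the optimal rates of a given class. Our learners use a standard estimate \(\hat\rho\), obtained by measuring each of \(n\) samples with a fixed informationally complete POVM and inverting linearly. By Hoeffding's inequality,
\[
\Pr(\|\hat\rho-\rho\|>x)\le Ae^{-nx^2/A},\qquad A=A(d,|\mathcal Y|). \tag{2}
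\]
Our lower bounds use two standard devices.

**Lemma 1.** (a) For a storing learner, sources \(\rho,\sigma\), and labels \(y\ne y'\),
\[
\varepsilon_n(\rho)+\varepsilon_n(\sigma)\ge\tfrac12F(\rho,\sigma)^{2n}F(\rho_y,\sigma_{y'})^2 .
\]
(b) If \(1-F(\rho^0,\rho^i)\le1/(8j^2n)\) for \(i=1,\dots,j\), then a measuring learner satisfies
\[
\sum_{i=0}^j\varepsilon_n(\rho^i)\ge\frac12\min_M\sum_{i=0}^jL_{\rho^i}(M).
\]
For a proper learner, the minimum may be restricted to \(\mathcal C\).

*Proof.* (a) Let \(T\) be the POVM element for predicting \(y\). Measure \(\rho^{\otimes n}\otimes\rho_y\) and \(\sigma^{\otimes n}\otimes\sigma_{y'}\) with \(\{T,I-T\}\). Monotonicity gives
\[
F(\rho,\sigma)^nF(\rho_y,\sigma_{y'})\le\sqrt{\varepsilon_n(\rho)}+\sqrt{\varepsilon_n(\sigma)}.
\]
Squaring proves the claim.

(b) Let \(\mu_i\) be the law of the output under \(\rho^i\). Its total variation distance from \(\mu_0\) is at most \((1-F(\rho^0,\rho^i)^{2n})^{1/2}\le1/(2j)\). The measure \(\min_i\mu_i\) therefore has mass at least \(1/2\). Integrate the sum of the risks against it. ∎

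**Lemma 2.** Let \(x\mapsto\rho^x\) be a continuous family of sources on a nonempty compact metric space, and let \(a_n>0\). Suppose that every nonempty open set contains, for infinitely many \(n\), a point with \(\varepsilon_n(\rho^x)\ge a_n\). Then a single \(x\) has \(\varepsilon_n(\rho^x)>a_n/2\) infinitely often.

*Proof.* Each set \(\bigcup_{n\ge N}\{x:\varepsilon_n(\rho^x)>a_n/2\}\) is open and dense. Apply Baire's theorem. ∎

## III. PROPER LEARNING AND CONTACT ORDER

### A. Proper Learners Have Two Rates

We first determine how far the exponential guarantee of [1] extends for proper learners.

**Theorem 1.** If a countable subset of \(\mathcal C\) covers \(\mathcal C\), then a proper learner attains the rate \(e^{-n}\). Otherwise, the optimal rate for proper learners is \(1/n\).

*Proof. Exponential rate.* Enumerate the cover. Test its \(i\)th member on its own \(\lfloor n/(2i^2)\rfloor\) samples, and output the first member that makes no mistake. Let \(i^*\) be the first index of zero risk. The output has index at most \(i^*\), and each of the finitely many earlier members survives with exponentially small probability.

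*The rate \(1/n\) is always attained.* Let \(\sigma\) be a point of \(\mathcal S(\mathcal C)\) nearest to \(\hat\rho\). Output \(M\in\mathcal C\) with \(L_\sigma(M)=0\). Let \(P_y\) project onto the support of \(\sigma_y\), and let \(\lambda\) be the least positive eigenvalue of \(\rho\). Since \(I-M_y\le I-P_y\) and \(\rho_y\le\rho_y^2/\lambda\),
\[
L_\rho(M)\le\frac1\lambda\sum_y\|(I-P_y)(\rho_y-\sigma_y)\|^2\le\frac4\lambda\|\hat\rho-\rho\|^2 .
\]
By (2), the expectation is \(O(1/n)\).

*Lower bound.* Let \(\mathcal T\) be the compact set of tuples of projectors \(\Pi=(\Pi_y)\) such that some \(M\in\mathcal C\) has \(M_y\Pi_y=\Pi_y\) for all \(y\). Order it by componentwise inclusion. If no countable subset covers \(\mathcal C\), then \(\mathcal T\) has uncountably many maximal elements.

A limit of nonmaximal tuples is nonmaximal, by compactness and because the rank of a projector is locally constant. The maximal tuples thus form an open, hence \(\sigma\)-compact, subset of \(\mathcal T\). By the Cantor–Bendixson theorem, they contain a nonempty compact set \(X\) without isolated points on which the ranks \(r_y\) are constant. Put \(r=\sum_yr_y\), and identify \(\Pi\in X\) with the realizable source \((\Pi_y/r)\).

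There is \(c>0\) with the following property. If \(\Pi\in X\), \(M\in\mathcal C\) and \(L_\Pi(M)\le c\), then each \(M_y\) has at most \(r_y\) eigenvalues above \(1-c\). Indeed, a convergent sequence of counterexamples with \(c\to0\) would contradict maximality.

For such \(M\), let \(Q_y\) project onto \(r_y\) top eigenvectors of \(M_y\). Then \(I-M_y\ge c(I-Q_y)\). Hence every \(\Pi'\in X\) satisfies
\[
\|\Pi'-Q\|^2=2\sum_y\operatorname{tr}\Pi'_y(I-Q_y)\le\frac{2r}{c}L_{\Pi'}(M).
\]
Write \(\gamma=\|\Pi-\Pi'\|\). The triangle inequality gives
\[
L_\Pi(M)+L_{\Pi'}(M)\ge\frac{c\gamma^2}{4r}.
\]
This also holds when \(L_\Pi(M)>c\), because \(\gamma^2\le2r\).

The two sources have fidelity at least \(\sum_y\operatorname{tr}(\Pi_y\Pi'_y)/r=1-\gamma^2/(2r)\). For small \(\gamma>0\), apply Lemma 1(b) with \(j=1\) and \(n=\lfloor1/(4\gamma^2)\rfloor\). One of the two sources has \(\varepsilon_n\ge c/(128rn)\). Every nonempty open subset of \(X\) contains pairs with arbitrarily small \(\gamma>0\), so Lemma 2 applies. ∎

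For compatible classes and for sharp classes, a more powerful learner produces no new rate.

**Proposition 1.** A compatible class is properly learnable at the rate \(e^{-n}\). So is a countable sharp class. For an uncountable sharp class, \(1/n\) is optimal for all three kinds of learner.

*Proof.* A compatible class has a common eigenbasis. The eigenvalue-one spaces of its operators are spanned by basis vectors, so a finite subset covers it. Thm. 1 now gives all the upper bounds.

An uncountable sharp class contains a nonempty compact set without isolated points. To \(M\) in this set associate the source \((M_y/d)\). For \(M\ne M'\), put \(\gamma=\max_{y\ne y'}\|M_yM'_{y'}\|\). This is positive and tends to zero as \(M'\to M\). The two sources have fidelity at least \(1-|\mathcal Y|^2\gamma^2\), while \(F(M_y/d,M'_{y'}/d)\ge\gamma/d\) for a maximizing pair. Apply Lemma 1(a) with \(n=\lceil\gamma^{-2}\rceil\), and then Lemma 2. ∎

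### B. Contact Order

What can be gained by leaving an unsharp class? The electrons show the mechanism.

**Ex. 2.** For \(\mathcal C_k\), the training set determines \(\psi\) to within about \(n^{-1/2}\). A measuring learner can measure each test electron along the estimated direction and take a majority vote. An error needs \(\lceil k/2\rceil\) wrong outcomes, each of probability about \(1/n\).

A storing learner can instead keep \(N\) electrons of label 1 and project them, together with the test electrons, onto the symmetric subspace. A feature of label 1 always passes. A feature of label 0 passes with probability \(\binom{N+k}{k}^{-1}\), which is of order \(N^{-k}\).

A general class has no tensor structure on which to vote. The following quantity takes the place of \(k\).

**Defn 4.** A *separated curve* consists of labels \(y\ne y'\) and smooth curves \(u(t),w(t)\) of nonzero vectors, defined near \(t=0\), such that for each \(t\) some \(M\in\mathcal C\) satisfies
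\[
M_yu(t)=u(t),\qquad M_{y'}w(t)=w(t).
\]
The *contact order* \(\kappa=\kappa(\mathcal C)\) is the least order of vanishing of \(t\mapsto\langle w(0)|u(t)\rangle\) at \(0\), over all separated curves. If no curve has finite order, \(\kappa=\infty\).

We have \(\kappa\ge1\), since \(u(0)\perp w(0)\). Normalizing the vectors does not change the order.

**Lemma 3.** If \(\kappa<\infty\), then along every separated curve
\[
\langle w^{(b)}|u^{(a)}\rangle=
\begin{cases}0,&a+b<\kappa,\\ (-1)^b\langle w|u^{(\kappa)}\rangle,&a+b=\kappa.\end{cases} \tag{3}
\]
Moreover, \(\kappa\le d-1\).

*Proof.* Put \(g_{a,b}=\langle w^{(b)}|u^{(a)}\rangle\). Shifting the parameter shows that \(g_{a,0}\) vanishes identically for \(a<\kappa\). Now (3) follows by induction from \(g_{a,b+1}=g_{a,b}'-g_{a+1,b}\). On a curve attaining \(\kappa\), the matrix \((g_{a,b}(0))_{0\le a,b\le\kappa}\) is anti-triangular with nonzero antidiagonal. Its rank \(\kappa+1\) is at most \(d\). ∎

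**Ex. 3.** We have \(\kappa(\mathcal C_k)=k\). Along any separated curve of unit vectors,
\[
|\langle w(0)|u(t)\rangle|^2\le\big(1-|\langle u(0)|u(t)\rangle|^2\big)^k=O(t^{2k}).
\]
The choice \(\psi=(\cos t,\sin t)\) gives overlap \(\sin^kt\).

The next bound needs no regularity of the class.

**Lemma 4.** Let \(\kappa<\infty\). Every storing learner has a realizable source with \(\varepsilon_n\ge cn^{-\kappa}\) infinitely often. Every measuring learner has one with \(\varepsilon_n\ge cn^{-\lceil\kappa/2\rceil}\) infinitely often. Here \(c>0\) depends only on \(\mathcal C\).

*Proof.* Take a separated curve of unit vectors attaining \(\kappa\). Choose a compact interval \(J\) around \(0\) on which \(|\langle w|u^{(\kappa)}\rangle|\ge c_0>0\). Let \(\rho^t\) emit \((u(t),y)\) and \((w(t),y')\) with probability \(1/2\) each. Then
\[
F(\rho^s,\rho^t)\ge1-O((s-t)^2).
\]
This estimate and those below are uniform on \(J\).

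For a storing learner, put \(h=n^{-1/2}\). Taylor's theorem gives \(|\langle w(t)|u(t+h)\rangle|=\Omega(h^\kappa)\). By Lemma 1(a), one of \(\rho^t,\rho^{t+h}\) has \(\varepsilon_n=\Omega(n^{-\kappa})\).

For a measuring learner, put \(j=\lceil\kappa/2\rceil\) and \(t_i=t+ih\) for \(0\le i\le j\). Take \(h=\eta/\sqrt n\), with a constant \(\eta\) small enough for Lemma 1(b). Fix a POVM \(M\), and put \(\ell=\sum_iL_{\rho^{t_i}}(M)\). Then
\[
\|(I-M_y)u(t_i)\|^2\le2\ell,\qquad\|M_yw(t_i)\|^2\le2\ell .
\]
With \(\Delta\) the forward difference of step \(h\), define
\[
U=h^{-j}\Delta^ju(t),\qquad W=h^{-(\kappa-j)}\Delta^{\kappa-j}w(t).
\]
Since \(\kappa-j\le j\), these involve only the points \(t_i\). They converge to \(u^{(j)}(t)\) and \(w^{(\kappa-j)}(t)\). By (3), for large \(n\),
\[
\frac{c_0}2\le|\langle W|U\rangle|\le\|W\|\,\|(I-M_y)U\|+\|M_yW\|\,\|U\|=O\big(\sqrt\ell\,h^{-j}\big).
\]
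So \(\ell=\Omega(n^{-j})\) for every \(M\). By Lemma 1(b), some \(\rho^{t_i}\) has \(\varepsilon_n=\Omega(n^{-j})\).

In both cases Lemma 2, applied on \(J\), gives a single source. ∎

## IV. SEMIALGEBRAIC CLASSES HAVE INTEGER EXPONENTS

We now match Lemma 4. Throughout this section \(\mathcal C\) is semialgebraic, and so \(\mathcal S(\mathcal C)\) is too. We begin by dividing the realizable sources into smooth pieces.

**Defn 5.** A *cell* is a smooth semialgebraic embedding \(s\mapsto\rho(s)\) of an open cube into \(\mathcal S(\mathcal C)\), such that for each \(y\) a fixed set of columns \(u_{y,1}(s),\dots,u_{y,r_y}(s)\) of \(\rho_y(s)\) is a basis of its support.

Every semialgebraic subset of \(\mathcal S(\mathcal C)\) is a finite union of cells. To see this, partition it according to the first column basis of each \(\rho_y\), and then decompose each part into cubes.

Lines in a cube give separated curves. Hence \(\langle u_{y',l}|\partial^\alpha u_{y,i}\rangle=0\) for \(y\ne y'\) and \(|\alpha|<\kappa\). Differentiating as in Lemma 3 yields
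\[
\langle\partial^\beta u_{y',l}(s)|\partial^\alpha u_{y,i}(s)\rangle=0\qquad(y\ne y',\ |\alpha|+|\beta|<\kappa). \tag{4}
\]

For \(r_y\ge1\), the support of \(\rho_y(s)\) is encoded by the antisymmetric vector
\[
\omega_y(s)=u_{y,1}(s)\wedge\dots\wedge u_{y,r_y}(s).
\]
Let \(Z_y\) be the complex Zariski closure of the points \([\omega_y(s)]\) in projective space. Call \(s\) *regular* if, for each \(y\) with \(r_y\ge1\), the point \([\omega_y(s)]\) is smooth on \(Z_y\) and the partial derivatives of \([\omega_y]\) at \(s\) span its tangent space over \(\mathbb C\).

**Lemma 5.** The regular points of a cell form an open set. There are finitely many cells such that every realizable source is a regular point of one of them.

*Proof.* Analytic functions on a cube form an integral domain, so \(Z_y\) is irreducible. Its dimension is the transcendence degree of the field generated by the ratios of the coordinates of \(\omega_y\). These ratios are algebraic functions of \(s\). In characteristic zero, such functions are algebraically independent exactly when their differentials are linearly independent [15, Thm. 16.14]. So \(\dim Z_y\) is the maximal complex rank of the Jacobian of \([\omega_y]\).

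The points where this rank drops form a proper analytic subset of the cube. So do the points mapped to the singular locus of \(Z_y\), because the image is Zariski dense. Both sets are semialgebraic. The nonregular points therefore form a closed semialgebraic set of smaller dimension. Decompose its image into cells and repeat. The process ends, since a zero-dimensional cell is regular. ∎

The next lemma replaces the symmetric subspace of Ex. 2. For a given cell, let \(P_{y,N}\) project onto
\[
\operatorname{span}\{\omega_y(t)^{\otimes N}\otimes u:\ t\text{ in the cube},\ u\in\operatorname{supp}\rho_y(t)\}.
\]

**Lemma 6.** Let \(\kappa<\infty\), let \(s\) be regular, and put \(\xi=\omega_y(s)/\|\omega_y(s)\|\). For each \(w\in\operatorname{supp}\rho_{y'}(s)\) with \(y'\ne y\),
\[
\|P_{y,N}(\xi^{\otimes N}\otimes w)\|^2=O(N^{-\kappa}).
\]

*Proof.* Drop the subscript \(y\). Write \(\xi=e_1\wedge\dots\wedge e_r\) with orthonormal \(e_i\). Let \(f_i\) be this product with \(e_i\) replaced by \(w\). For \(u\in\operatorname{supp}\rho_y(t)\), Cramer's rule gives
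\[
\langle w|u\rangle=\sum_{i=1}^r\langle e_i|u\rangle\,\varphi_i(\omega(t)),\qquad
\varphi_i(\omega)=\frac{\langle f_i|\omega\rangle}{\langle\xi|\omega\rangle}, \tag{5}
\]
whenever the denominator is nonzero. The numerator \(\langle f_i|\omega(t)\rangle\) is a determinant with a row \((\langle w|u_l(t)\rangle)_l\). By (4), it vanishes to order at least \(\kappa\) at \(t=s\).

Extend \([\omega(t)]\) holomorphically to complex \(t\) near \(s\). The extension takes values in \(Z\), and by regularity it is a submersion at \(s\). So \(\varphi_i\) vanishes to order at least \(\kappa\) on \(Z\) at the smooth point \([\xi]\). It therefore lies in the \(\kappa\)th power of the maximal ideal of that point. In the affine coordinates
\[
z=\omega/\langle\xi|\omega\rangle-\xi\in\xi^\perp,
\]
this means that \(\varphi_i\) agrees on \(Z\) with a polynomial
\[
\sum_{q=\kappa}^{D}\langle G_{i,q}|z^{\otimes q}\rangle,\qquad G_{i,q}\in(\xi^\perp)^{\otimes q},
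\]
where \(D\) and \(G_{i,q}\) do not depend on \(N\).

For \(N\ge D\), place \(G_{i,q}\) in \(q\) of \(N\) tensor positions and \(\xi\) in the others. Let \(G^N_{i,q}\) be the average of these \(\binom Nq\) placements. They are mutually orthogonal, so
\[
\|G^N_{i,q}\|^2=\|G_{i,q}\|^2\Big/\binom Nq .
\]
Multiplying (5) by \(\langle\xi|\omega(t)\rangle^N\) shows that
\[
\xi^{\otimes N}\otimes w-\sum_{i,q}G^N_{i,q}\otimes e_i
\]
is orthogonal to \(\omega(t)^{\otimes N}\otimes u_l(t)\) for every \(l\). This holds on the dense set where \(\langle\xi|\omega(t)\rangle\ne0\), and by continuity everywhere. Thus \(P_{y,N}\) annihilates the displayed vector, and
\[
\|P_{y,N}(\xi^{\otimes N}\otimes w)\|\le\sum_{i,q}\|G^N_{i,q}\|=O(N^{-\kappa/2}).\qquad∎
\]

By Lemma 5, we can write \(\mathcal S(\mathcal C)=K_1\cup K_2\cup\cdots\), where each \(K_i\) is the image of a closed cube of regular points of a specified cell. We now give the two learners for finite \(\kappa\), followed by the main result.

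**Algorithm 1:** Learning a semialgebraic class

**Input:** \(n\) training samples. The storing version also receives the test feature.

1. Compute \(\hat\rho\) from half of the samples. Select the first \(K_i\) within distance \(n^{-1/4}\) of \(\hat\rho\), together with its cell. If there is none, act arbitrarily.
2. *Measuring version.* Let \(\rho(\hat s)\) be a point of \(K_i\) nearest to \(\hat\rho\). Output a sharp POVM in which the range of each \(M_y\) contains
\[
O_y=\operatorname{span}\{\partial^\alpha u_{y,l}(\hat s):\ l\le r_y,\ |\alpha|<\lceil\kappa/2\rceil\}.
\]
3. *Storing version.* For each \(y\) with \(r_y\ge1\), group the remaining features of label \(y\) into \(r_y\)-tuples. Project each tuple onto the antisymmetric subspace, and keep the \(N_y\) tuples that pass. For each such \(y\) in turn, measure \(P_{y,N_y}\) on its tuples and the test feature. Predict the first label that passes, or any label if none does.

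**Theorem 2.** Let \(\mathcal C\) be a closed semialgebraic class on \(\mathbb C^d\), with contact order \(\kappa\).

(a) If \(\kappa=\infty\), a measuring learner attains the rate \(e^{-n}\).

(b) Otherwise \(1\le\kappa\le d-1\). The optimal rates for proper, measuring and storing learners are respectively
\[
n^{-1},\qquad n^{-\lceil\kappa/2\rceil},\qquad n^{-\kappa}.
\]

(c) Every \(\kappa\in\{1,\dots,d-1,\infty\}\) occurs, already with two labels.

*Proof.* (a) By (4) and analyticity, \(\langle u_{y',l}(s)|u_{y,i}(t)\rangle=0\) for \(y\ne y'\) and all \(s,t\) in a cell. So one sharp POVM has zero risk on the whole cell, and finitely many POVMs cover \(\mathcal C\). Apply to them the enumeration in the proof of Thm. 1.

(b) Lemmas 3 and 4 give the range of \(\kappa\) and the lower bounds for measuring and storing learners. They exclude an exponential rate, so the proper rate is \(1/n\) by Thm. 1. It remains to analyze Algorithm 1.

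Fix a realizable \(\rho\), and let \(K_i\) be the first set containing it, with \(\rho=\rho(s)\). The earlier sets are at positive distance from \(\rho\). By (2), Step 1 selects \(K_i\) except with probability \(O(e^{-c\sqrt n})\) for some \(c>0\). Assume that it does.

For the measuring version, put \(j=\lceil\kappa/2\rceil\). Since \(2(j-1)<\kappa\), the spaces \(O_y\) are mutually orthogonal by (4), so Step 2 is well defined. The inverse of the embedding is Lipschitz on \(K_i\), which gives \(|\hat s-s|=O(\|\hat\rho-\rho\|)\). By Taylor's theorem at \(\hat s\), each \(u_{y,l}(s)\) is within \(O(|\hat s-s|^j)\) of \(O_y\). The risk is therefore \(O(\|\hat\rho-\rho\|^{2j})\). By (2), its contribution to \(\varepsilon_n\) is \(O(n^{-j})\).

For the storing version, the antisymmetric part of \((\operatorname{supp}\rho_y)^{\otimes r_y}\) is the line spanned by \(\omega_y(s)\). Each tuple passes with a fixed positive probability and is then exactly in this pure state. Except with exponentially small probability, every \(N_y\) is \(\Omega(n)\).

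We may take the test feature to be an eigenvector in the support of \(\rho_{y^*}\), where \(y^*\) is its label. Let \(\Psi\) be the pure state of this feature and all the kept tuples. Let \(Q_1,Q_2,\dots\) project onto the desired outcomes of the successive tests: passing for \(y^*\), and failing for other labels. Put \(a_l=\|(I-Q_l)\Psi\|\). This is zero for the test of \(y^*\), and \(O(n^{-\kappa/2})\) for the others by Lemma 6. Since
\[
\|\Psi-Q_{l-1}\cdots Q_1\Psi\|\le a_1+\dots+a_{l-1},
\]
the first undesired outcome occurs at test \(l\) with probability at most \((a_1+\dots+a_l)^2\). Summing over the tests gives \(\varepsilon_n=O(n^{-\kappa})\).

(c) Ex. 3 gives the finite values. A class with one member has \(\kappa=\infty\). ∎

## V. A QUTRIT ADMITS A CONTINUUM OF RATES

On a qutrit, Thm. 2 allows only \(n^{-1}\), \(n^{-2}\) and exponential decay. Does any such restriction hold for general closed classes? We show that it does not. In the construction, the features reveal one parameter, which in turn fixes the correct measurement to much finer precision.

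**Theorem 3.** Let \(R:(0,\infty)\to(0,\infty)\) be log-convex, with \(R(x)=O(1/x)\) and \(\log R(x)=o(x)\) as \(x\to\infty\). There is a closed class of two-outcome POVMs on \(\mathbb C^3\) for which \(R\) is optimal for both measuring and storing learners.

Examples include \(n^{-a}\) for every real \(a\ge1\), and \(e^{-n^a}\) for every \(0<a<1\).

*Proof. Construction.* Rescale \(R\) so that \(R(x)\le1/(ex)\) for large \(x\). A supporting line of \(\log R\) at \(x_i\) gives \(\theta_i,\delta_i>0\) such that
\[
\theta_i^2e^{-\delta_i^2x}\le R(x)\quad\text{for all }x>0,\qquad\text{with equality at }x_i. \tag{6}
\]
As \(x_i\to\infty\) we have \(\delta_i\to0\), because \(\log R(x)=o(x)\). Taking \(x=\delta_i^{-2}\) in (6) then gives \(\theta_i\le\delta_i\). Choose the \(x_i\) to be multiples of \(4\), growing so fast that
\[
\theta_i\le\delta_i\le\tfrac14,\qquad\delta_{i+1}\le\delta_i/4,\qquad\theta_{i+1}\le\theta_i/4 .
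\]
For \(b\in\{0,1\}^{\mathbb N}\), put \(\alpha=\sum_ib_i\theta_i\) and \(\beta=\frac12+\sum_ib_i\delta_i\in[\frac12,\frac56]\). Define the orthogonal unit vectors
\[
w_b=(\cos\alpha,\ \sin\alpha,\ 0),\qquad
u_b=(-\cos\beta\sin\alpha,\ \cos\beta\cos\alpha,\ \sin\beta).
\]
Let \(\mathcal C\) consist of the POVMs (1) for these pairs. It is a continuous image of \(\{0,1\}^{\mathbb N}\), and hence closed. A realizable source emits \((u_b,1)\) with some probability \(q\), and \((w_b,0)\) otherwise.

*Lower bound.* Take \(q=1/2\), and let \(b,b'\) differ only in position \(i\). Then \(\|u_b-u_{b'}\|\le2\delta_i\) and \(\|w_b-w_{b'}\|\le\delta_i\). The two sources thus have fidelity at least \(1-\frac54\delta_i^2\ge e^{-2\delta_i^2}\). Also,
\[
|\langle w_{b'}|u_b\rangle|=\cos\beta\,\sin\theta_i\ge\theta_i/2 .
\]
At \(n=x_i/4\), Lemma 1(a) and (6) show that their two error probabilities sum to at least
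\[
\theta_i^2e^{-4n\delta_i^2}/32=R(4n)/32 .
\]
Every nonempty open subset of \(\{0,1\}^{\mathbb N}\) contains such pairs for all large \(i\). Lemma 2 gives the lower bound for storing learners, and hence for measuring learners.

*Upper bound.* If no training sample has label 1, output the constant predictor 0. This has zero risk when \(q=0\), so assume \(q>0\).

Measure the projector onto the third coordinate on each of the \(N\) features of label 1. It passes with probability \(\sin^2\beta\). Choose \(\hat b\) with \(\sin^2\hat\beta\) nearest to the observed frequency. Output the sharp POVM with \(M_0=|w_{\hat b}\rangle\langle w_{\hat b}|\). Its risk is at most \((\alpha-\hat\alpha)^2\).

Suppose \(b\) and \(\hat b\) first differ in position \(i\). Then \((\alpha-\hat\alpha)^2\le2\theta_i^2\) and \(|\beta-\hat\beta|\ge2\delta_i/3\). The derivative of \(\sin^2\beta\) exceeds \(1/2\) on \([\frac12,\frac56]\), so the frequency deviates from its mean by at least \(\delta_i/6\). This has probability at most \(2e^{-N\delta_i^2/18}\). Moreover, \(N\ge qn/2\) except with probability \(e^{-qn/8}\). With \(x=qn/72\),
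\[
\varepsilon_n\le e^{-qn/8}+4\sum_i\theta_i^2e^{-2x\delta_i^2}.
\]
By (6), the terms of the sum with \(x\delta_i^2\ge1\) total at most \(R(x)\sum_{l\ge0}e^{-16^l}\le R(x)\). If \(i_0\) is the first remaining index, the other terms total at most \(\frac{16}{15}\theta_{i_0}^2\le3R(x)\), again by (6). Finally, \(e^{-qn/8}=O(R(x))\), because \(\log R(x)=o(x)\). Hence \(\varepsilon_n=O(R(qn/72))\). ∎

**Remark 1.** Our lower bounds also constrain the excess risk on general sources, since realizable sources are a special case. Our upper bounds use realizability, and their constants depend on the source. We make no claim about computational efficiency.
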